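# UNDECIDABILITY OF SUBHARMONIC OSCILLATION IN BUCK CONVERTERS WITH LATCHED PULSE WIDTH MODULATION

Claude

*Autonomous unpublished manuscript*

***Abstract*— Harmonic balance gives an exact test for period doubling in a buck converter. It is shown that no exact test exists for subharmonic oscillation in general. The model is the feedback connection of an arbitrary stable linear system and one latched ramp comparator. For loops of a fixed, sufficiently high order with exactly specified coefficients, no algorithm decides whether a subharmonic exists, or whether almost every solution tends to the nominal one. This remains true when the feedforward ramp condition of Fang and Abed excludes period doubling at every source voltage. The period of the shortest subharmonic has no computable bound. When the order is allowed to grow, deciding global asymptotic stability is PSPACE-hard. The proofs use specially constructed compensators and rely on pulse skipping.**

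## I. INTRODUCTION

A DC-DC converter is expected to settle into a waveform with the period $T$ of its clock. Fang and Abed (2012) modeled the buck converter as a linear system $G(s)$ in feedback with a square wave generator. For arbitrary $G(s)$, they obtained an exact harmonic balance condition for period doubling and a feedforward ramp that prevents it. They also indicated that the method continues to period four. Closed-form conditions for many control schemes are given in (Fang, 2012).

These conditions are local, and a stable nominal solution can coexist with other attractors (Banerjee, 1997). Global stability has been studied by frequency-domain and matrix inequality methods (Gelig and Churilov, 1998; Almér *et al.*, 2003; Churilov, 2006), which give sufficient conditions. The remaining question is whether some test on $G(s)$ is exact for subharmonics of *all* periods.

In this work the question is answered negatively for the latched modulator. A family of converters of bounded order is constructed, all of which pass the harmonic balance test at every duty cycle. The converter with index $\nu$ has an exponentially stable subharmonic if a fixed counter machine halts on input $\nu$. Otherwise it has no subharmonic, and almost every solution tends to the nominal one. With unbounded order, the same construction shows that global asymptotic stability is PSPACE-hard.

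The results concern tests that apply to general $G(s)$. The compensators are of high order and are not practical designs. The undecidability proof also needs exact coefficients. Nothing is claimed for a particular low-order compensator or for a comparator without a latch.

The closest earlier results concern other classes of systems. Stability is NP-hard for two linear maps separated by a hyperplane (Blondel and Tsitsiklis, 1999). It is undecidable for piecewise affine and saturated linear systems (Blondel *et al.*, 2001a,b) and for linear predictive control (Löfberg, 2026). Those undecidability proofs have many switching surfaces or saturations available. The converter has one comparator and one Hurwitz matrix, and every disturbance of its linear part fades. Unbounded memory is therefore stored here in the *time* that one decaying mode takes to overtake another.

Several ideas are borrowed. Clocks with different rates are a known source of undecidability in hybrid automata (Alur *et al.*, 1995). The coding of counters by prime exponents is from (Minsky, 1967). Restarting a computation under a step budget is a standard device in periodicity problems; see (Blondel *et al.*, 2002). Interleaving has been used to produce long cycles in a single threshold element with memory (Cosnard *et al.*, 1992). The main work below is to realize these mechanisms in one analog loop and to account for all of its initial states.

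Section II gives the model and the results. Section III reduces the dynamics to a recurrence for skipped pulses. Section IV shows that this recurrence can organize itself into any prescribed network of gates. Section V completes the proofs. An example and conclusions follow in Sections VI and VII.

## II. DYNAMIC MODEL AND MAIN RESULTS

### A. Latched Modulator

Time is scaled so that $T=1$ and $\omega_s=2\pi$. Let $(A,B,C)$ be a minimal realization of a stable, strictly proper $G(s)$. In continuous conduction mode,

$$\dot x=Ax+Bv_{\rm d},\qquad y=gV_r+Cx. \tag{1}$$

The feedforward ramp is $h(t)=V_s[k_l+(k_h-k_l)(t \bmod 1)]$. In period $n$, the voltage $v_{\rm d}$ equals $V_s$ on $[n,n+d_n)$ and is zero afterwards. Here $d_n$ is the least $\theta\in[0,1)$ with $y(n+\theta)\le h(n+\theta)$, and $d_n=1$ if there is none. This is the standard modulator with a latch (Churilov, 2006). If $d_n=0$, the pulse is *skipped*.

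Throughout,

$$k_l=0,\qquad k_h=1,\qquad gV_r=D:=1/6,$$

and $V_s=1$ unless stated otherwise. A *periodic solution* has an integer period. It is a *subharmonic* if it is not $T$-periodic.

Let $S(t)$ be the step response of $G$, and let $f(t)=Ce^{At}x(0)$. The pulse in period $n$ ends when

$$e_n(\theta)=D-\theta+f(n+\theta)+S(\theta)+\sum_{k=1}^{n}\big[S(k+\theta)-S(k+\theta-d_{n-k})\big] \tag{2}$$

first becomes nonpositive.

### B. Harmonic Balance Test

The function of Fang and Abed (2012, Eqn. (16)), with the sign appropriate to trailing-edge modulation, is

$$H(d)=2\,\mathrm{Re}\sum_{k\ge1}\Big[G\big(\mathrm j(k-\tfrac12)\omega_s\big)-(1-e^{\mathrm jk\omega_sd})\,G(\mathrm jk\omega_s)\Big].$$

Their design rule for preventing period doubling is $k_h-k_l>H_{\max}$. When $G$ has relative degree at least two, Poisson summation gives

$$H(d)=\sum_{k\ge0}S'(k+d)-2\sum_{k\ge1,\ k\text{ odd}}S'(k). \tag{3}$$

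A converter will be called *certified* if it has the following properties.

1. $G$ is stable, has relative degree at least two, and satisfies $H_{\max}<0.8$.
2. For every $V_s>0$, every $T$-periodic solution with $0<d<1$ is exponentially stable.
3. For $V_s=1$ there is a $T$-periodic solution with $d=D$, called the *nominal* solution.

### C. Main Results

Let $\mathbb K$ be the real field generated by $e^{\pi\zeta}$ and $\cos\pi\zeta$, $\zeta\in\mathbb Q$. Since $e^\pi$ is transcendental (Gelfond's theorem), arithmetic and comparison in $\mathbb K$ can be carried out exactly. A loop is specified by a finite sum

$$G(s)=\sum_l\frac{g_l\,s}{s-p_l},\qquad \frac{p_l}{\omega_s}\in\mathbb Q+\mathrm j\mathbb Q,\quad g_l\in\mathbb K+\mathrm j\mathbb K, \tag{4}$$

with the $g_l$ written as arithmetic expressions in the generators. Thus the undecidability below does not come from comparing real numbers.

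Fix a counter machine $\mathcal U$ whose set of halting inputs $\nu\in\mathbb N$ is undecidable (Minsky, 1967). The input is placed in the first counter, and the other counters start at zero.

**Theorem 1** *There are an integer $n_0$ and an algorithm that, given $\nu$, produces a certified converter with the latched modulator, whose loop has the form (4) and order at most $n_0$, such that:*

*(a) If $\mathcal U$ halts on $\nu$, the converter has an exponentially stable subharmonic. Every subharmonic has period at least the number of steps taken by $\mathcal U$.*

*(b) If $\mathcal U$ does not halt on $\nu$, the nominal solution is the only periodic solution. It attracts every initial state outside a set of Lebesgue measure zero.*

**Corollary 1** *For certified latched converters of the form (4) and order at most $n_0$, each of the following is undecidable: existence of a subharmonic, existence of a stable subharmonic, and convergence of almost every solution to the nominal one. No computable function of the data bounds the period of the shortest subharmonic.*

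The next result concerns all initial states, with no exceptional set.

**Theorem 2** *For certified latched converters of the form (4) and unrestricted order, deciding whether the nominal solution is globally asymptotically stable is PSPACE-hard.*

The power stage can be prescribed. Let $G_1(s)$ be any second-order output filter with resistive load and no ESR. Then the error amplifier $G_2=G/G_1$ is proper and stable. The cascade is controllable because $G_1$ has no zeros, and its additional states are stable and unobservable from $y$. Both theorems therefore hold for this power stage under latched voltage mode control.

## III. REDUCTION TO A RECURRENCE FOR SKIPPED PULSES

Let $\sigma=e^{-4\pi}$. For an integer $N$, let $\mu=\sigma^{1/N}$. An *elementary sequence* with lag $r\in\{1,\dots,N-1\}$ and parameters $(\alpha,\lambda)$ equals $\alpha\lambda^l$ at $k=r+lN$, $l\ge0$, and vanishes at all other $k\ge1$. It is required that $\alpha\in\mathbb K$, that $|\lambda|=e^{-\pi\zeta}$ with $\zeta$ rational, and that

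$$\lambda=-\sigma\quad\text{or}\quad 0<\lambda<\sigma .$$

Let $c_n=1$ if pulse $n$ is skipped, that is, if $e_n(0)\le0$. Let $c_n=0$ otherwise.

**Lemma 1** *There is an absolute constant $N_0$ with the following property. Given $N\ge N_0$, a rational $\Theta>0$ and a finite sum $(a_k)$ of elementary sequences, one can compute a certified converter, a number $\varepsilon>0$, and numbers $b_k\ge0$ that vanish unless $k\equiv1 \pmod N$, such that:*

*(i) Each eigenvalue of $e^{AN}$ equals $-\sigma$ or has modulus less than $\sigma$, and $b_k=O(\mu^k)$. The order is bounded in terms of $N$ and the number of elementary sequences.*

*(ii) Along every solution, the pulses that are not skipped have $d_n=D+O(\mu^n)$, and*

$$-\frac{e_n(0)}{\varepsilon}=\sum_{k=1}^n(a_k-b_k)c_{n-k}-\Theta+O(\mu^n). \tag{5}$$

*(iii) Let $(c_n)_{n\in\mathbb Z}$ be any periodic binary sequence, and let $x^*$ be the periodic response of (1) to the widths $D(1-c_n)$. Along $x^*$, one has $e_n(D)=0$, $e_n'(D)=-1$, and*

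$$-\frac{e_n(0)}{\varepsilon}=I_n:=\sum_{k\ge1}(a_k-b_k)c_{n-k}-\Theta. \tag{6}$$

*If $I_n>0$ whenever $c_n=1$ and $I_n<0$ whenever $c_n=0$, then $x^*$ is an exponentially stable solution of the closed loop.*

Here and below, constants in error terms may depend on the solution. The proof occupies the rest of this section.

### A. Construction of the Loop

For a $C^1$ function on $[0,\infty)$, let

$$\|F\|=\sum_{k\ge0}\max_{[k,k+1]}(|F|+|F'|).$$

Fix a smooth function $\varphi\ge0$, supported in $[0.4,0.9]$, such that $\varphi(5/6)=D$, $\varphi'\le3/4$, and

$$\varphi'(t)\le-2\quad\text{whenever } t\ge\tfrac56-0.01\text{ and }\varphi(t)\ge0.01. \tag{7}$$

It is obtained by slightly rounding the corners of $\max\{0,\min[\frac34(t-\frac12),\,3(\frac89-t)]\}$. Through this function, each falling edge brings the comparator close to its threshold at the next clock instant.

Interpolation is done with the Fejér kernel

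$$\Phi_N(u)=\left[\frac{\sin\pi u}{N\sin(\pi u/N)}\right]^2 .$$

This trigonometric polynomial equals 1 on $N\mathbb Z$, vanishes at the other integers, and has zero derivative at every integer. It is bounded in $C^1$ uniformly in $N$. It converges to $\Phi_\infty(u)=(\sin\pi u/\pi u)^2$ in $C^1$ on bounded sets.

First $\varphi$ is approximated. Given $\eta>0$, consider

$$S_0(t)=e^{-2\pi\kappa t}\sin^2(\pi t)\,\sin^2(\pi(t-D))\,F(t)\,\Phi_N(t-\tfrac56),$$

where $\kappa$ is a positive integer and $F$ is a 1-periodic trigonometric polynomial with rational coefficients.

Since $\varphi$ vanishes near $0$, $D$ and $1$, for any $\kappa$ one can choose $F$ so that the factor multiplying $\Phi_N$ is arbitrarily close in $C^1[0,1]$ to $\varphi(t)/\Phi_\infty(t-\frac56)$. On $[k,k+1]$ this factor repeats, multiplied by $e^{-2\pi\kappa k}$. Choosing first $\kappa$, then $F$, and then $N_0\ge3$ gives $\|S_0-\varphi\|\le\eta$ for all $N\ge N_0$. For small $\eta$, the numbers $S_0(k-D)$, $k\ge1$, are nonnegative. They vanish unless $k\equiv1\pmod N$, and their sum is within $\eta$ of $D$.

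Next, for each elementary sequence put $u=t-r+D$ and

$$\psi(t)=\alpha|\lambda|^{u/N}\,\Phi_{6N}(6u)\Big(1+\frac{\zeta}{2N}\sin2\pi u\Big)\chi(u).$$

Here $\chi=1$ if $\lambda>0$, and $\chi=\cos(\pi u/N)$ if $\lambda<0$. On the lattice $\mathbb Z/6$, the function $\psi$ equals $\alpha\lambda^l$ at $t=r+lN-D$ and vanishes elsewhere. Its derivative vanishes on the whole lattice, since the sine term cancels the derivative of the exponential at $u=lN$. Also,

$$\|\psi\|=O\big(N(1+\zeta)^2|\alpha|/|\lambda|\big) \tag{8}$$

with an absolute constant. Let $\Psi$ be the sum of these functions, so that $\Psi(k-D)=a_k$.

Choose a rational $\varepsilon>0$ with $\varepsilon(\|\Psi\|+\Theta)\le\eta$. Define

$$S=\beta S_0-\varepsilon\Psi,\qquad 
\beta=\frac{D+\varepsilon\sum_k a_k-\varepsilon\Theta}{\sum_k S_0(k-D)},\qquad 
b_k=\frac{\beta}{\varepsilon}S_0(k-D).$$

Then $\beta=1+O(\eta)$. Fix $\eta$ once and for all, so small that $R=S-\varphi$ satisfies $\|R\|\le1/400$. By construction,

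$$S(k)=S'(k)=S(k+D)=S'(k+D)=0\qquad(k\ge0), \tag{9}$$

$$S(k-D)=-\varepsilon(a_k-b_k),\qquad D-\sum_{k\ge1}S(k-D)=\varepsilon\Theta, \tag{10}$$

$$S'(k-D)=O(\mu_1^k),\qquad \mu_1=e^{-2\pi\kappa}<\mu . \tag{11}$$

The function $S$ is a finite sum of decaying exponentials. It is the step response of a loop of the form (4), with relative degree at least two by Eqn. (9). The poles are simple, and each $e^{p_lN}$ is one of the numbers $\lambda$ or $\mu_1^N$. The number of exponentials in each $\psi$ is $O(N)$, independently of $\alpha$ and $\lambda$. This proves (i). It also shows that $S$, $f$ and their derivatives are $O(\mu^t)$.

### B. Absence of Period Doubling

Eqns. (3) and (9) give $H(d)\le 3/4+1/400<0.8$.

At a transversal turn-off with width $d\in(0,1)$, the one-period map has Jacobian

$$J=e^A-\frac{e^{A(1-d)}B\,Ce^{Ad}}{e_n'(d)}. \tag{12}$$

Let $U$ be the span of the vectors $e^{A(k-d)}B$, $k\ge1$. It is invariant under $e^A$. It is annihilated by $Ce^{Ad}$, because $Ce^{Ak}B=S'(k)=0$. Hence $J$ and $e^A$ agree on $U$ and induce the same map on the quotient by $U$. This gives the following fact.

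**(F)** *A product of $P$ matrices, each equal to $e^A$ or of the form (12) with one common $d$, has the eigenvalues of $e^{AP}$.*

After division by $V_s$, a change of source voltage only changes the constant term in Eqn. (2). On a $T$-periodic solution with $0<d<1$, one has $e_n'(d)=-1+H(d)<0$. The turn-off is therefore transversal, and (F) gives exponential stability.

### C. Large-Signal Dynamics

Consider any solution. For large $n$, Eqn. (2) becomes

$$e_n(\theta)=D-\theta+\varphi(\theta)-\varphi(1+\theta-d_{n-1})+E_n(\theta),\qquad |E_n|+|E_n'|\le0.01. \tag{13}$$

Indeed, the terms containing $R$ contribute at most $3\|R\|$, and the free response tends to zero.

Since $e_n(D+0.01)\le0$, eventually $d_n\le D+0.01$. Suppose that, at a later $n$, $e_n(0)>0$ and the first zero $\theta$ lies in $(0,0.1]$. Then

$$\varphi(1+\theta-d_{n-1})\ge D-0.11>0.01.$$

Eqn. (7) gives $e_n'(\theta)\ge-1+2-0.01>0$, which is impossible at a first zero. On $[0.1,D+0.01]$ both terms containing $\varphi$ vanish, and $e_n$ is strictly decreasing. Thus every late pulse is skipped or has width $D+\delta_n$ with $|\delta_n|\le0.01$.

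Put $\delta_n=0$ for skipped pulses, and move the time origin past the initial transient. For an unskipped pulse with $n\ge1$,

$$\delta_n=f(n+d_n)+R(D+\delta_n)+\sum_{k=1}^n(1-c_{n-k})\big[R(k+D+\delta_n)-R(k+\delta_n-\delta_{n-k})\big]. \tag{14}$$

The function $R$ also satisfies Eqn. (9). Let $R_k=\max_{[k-1,k+1]}|R'|$, so that $\sum R_k\le1/200$ and $R_k=O(\mu^k)$. The mean value theorem gives

$$|\delta_n|\le O(\mu^n)+2\sum_{k=1}^nR_k|\delta_{n-k}|.$$

Choose $\mu_2\in(\mu,1)$ with $2\sum R_k\mu_2^{-k}<1$. By induction $\delta_n=O(\mu_2^n)$, so $\sum|\delta_n|<\infty$.

The zeros in Eqn. (9) are double. Applying Taylor's formula to Eqn. (14) therefore gives, for some constant $K_0$,

$$\mu^{-n}|\delta_n|\le K_0+K_0\sum_{i=0}^n|\delta_i|\cdot\mu^{-i}|\delta_i| .$$

For large $n$ the term $i=n$ can be absorbed on the left. The discrete Gronwall inequality then yields $\delta_n=O(\mu^n)$.

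At the clock instant,

$$e_n(0)=D+f(n)-\sum_{k=1}^n(1-c_{n-k})\,S(k-D-\delta_{n-k}).$$

By Eqn. (11), dropping the $\delta_{n-k}$ changes the sum by

$$O\Big(\sum_{k=1}^n\big[\mu_1^k\mu^{n-k}+\mu^k\mu^{2(n-k)}\big]\Big)=O(\mu^n).$$

Eqn. (10) now gives Eqn. (5). Restoring the original time origin changes only the error term. This proves (ii).

For (iii), Eqn. (2) holds with $f=0$ and an infinite sum, so the identities follow from Eqns. (9) and (10). Eqn. (13) holds for all $n$. It shows that $e_n>0$ on $[0,D)$ whenever $e_n(0)>0$. Under the sign conditions, $x^*$ is therefore a closed-loop solution. Nearby solutions have the same skip pattern over one period of $x^*$, and (F) gives exponential stability.

The sequence $c_n\equiv0$ has $I_n=-\Theta<0$ and gives the nominal solution. The converter is thus certified, and Lemma 1 is proved. ∎

## IV. REALIZATION OF GATE NETWORKS

The recurrence (5) is time invariant and has no signal that marks every $N$th period. Weights are now chosen so that any persistent pattern of skips supplies this timing itself.

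### A. Gate Networks

A *network* is a finite list of binary gates, updated in order once in each *frame* $t=0,1,2,\dots$. No gate reads itself. There are two kinds of gates.

An *ordinary gate* $i$ reads the latest values $z_j$ of at most two gates. It outputs 1 if $\sum_j W_{ij}z_j>\theta_i$, where $W_{ij}=\pm1$ and $\theta_i\in\{\pm\frac12,\pm\frac32\}$. This includes AND, OR, NOT and copying. A Boolean circuit followed by copying gates implements any finite automaton. One ordinary gate is designated as the *life gate*.

A *timing gate* has connections from at most three distinct gates. Each connection has parameters $(\alpha,\lambda)$ as in Section III, with $|\alpha|\le1$. It contributes $\sum_{l\ge0}\alpha\lambda^lz^{(l)}$ to the input, where $z^{(0)},z^{(1)},\dots$ are the values of the source gate, latest first. The timing gate outputs 1 if its input is nonnegative.

**Lemma 2** *For every network, data for Lemma 1 can be computed such that:*

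*(i) In any solution with infinitely many skips, the late skips encode a run of the network in which the life gate is always 1. Ordinary gates obey their rules exactly. Timing gates obey theirs with an error $O(\sigma^t)$ in the input.*

*(ii) Every periodic two-sided run in which the life gate is always 1 and no timing input is zero gives an exponentially stable subharmonic.*

*The number $N$ and the number of elementary sequences are polynomially bounded in the number of gates.*

### B. Choice of Weights

Append four *marker* gates, each an ordinary gate that copies the life gate ($W=1$, $\theta=\frac12$). Let $M$ be the total number of gates.

Choose even integers $0\le s_1<\dots<s_M$ such that a sum of three of them, with repetition allowed, determines its summands. The greedy choice gives such a Sidon set with $s_M=O(M^5)$. Let $N$ be the least even integer exceeding $\max(3s_M,N_0)$. Sums of three, and hence of two, then determine their summands modulo $N$. In particular, the lags

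$$r_{ij}=(s_i-s_j)\bmod N,\qquad i\ne j,$$

are distinct. They are even, so the numbers $b_k$ vanish on their residue classes.

Put $K=10M$ and $\Theta=3K$. Let $\rho$ be the largest integer power of $e^{-\pi}$ not exceeding $\min(\sigma^2,1/(4K))$. Put $\theta_i=0$ for timing gates. The sequence $(a_k)$ is the sum of the following elementary sequences.

- *Marker weights.* For each gate $i$ and three markers $j\neq i$: lag $r_{ij}$, with parameters $\big((1-\rho)(K-\theta_i/3),\rho\big)$.
- *Network weights.* For each connection from $j$ to $i$: lag $r_{ij}$, with parameters $(W_{ij},\rho)$ for an ordinary gate and the given parameters for a timing gate.
- *Inhibiting weights.* For each $r\in\{1,\dots,N-1\}$ that is not an $r_{ij}$: lag $r$, with parameters $(-10KM,\rho)$.

Each marker weight is at most $K+1$. The marker weights sum to at most $4KM$, and those at lags above $N$ sum to at most $M$. The absolute values of the network weights sum to at most $4M$.

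### C. Self-Synchronization

A set of residues of the form $u+\{s_1,\dots,s_M\}$ is called a *direct comb*. A set $u-\{s_1,\dots,s_M\}$ is a *reflected comb*. Two properties are needed.

First, distinct combs share at most two residues. For equal orientations, a common residue gives a representation of a fixed nonzero residue as $s_i-s_j$, and there is at most one. For opposite orientations, it gives a representation of a fixed residue as $s_i+s_j$, and there are at most two.

Second, a set of residues whose nonzero differences are all of the form $r_{ij}$ lies in a comb. To see this, fix one element $n$, and give the label $(i,j)$ to the element $n-r_{ij}$. Two different labels $(i,j)$ and $(i',j')$ satisfy

$$s_i+s_{j'}+s_b\equiv s_j+s_{i'}+s_a \pmod N$$

for some $a,b$. If $i\ne i'$ and $j\ne j'$, then $i=a=j'$. The index $a$ would occur at least twice on the left and only once on the right, which is impossible. So any two labels agree in one coordinate. It follows that all have the same $i$ or all have the same $j$. These cases give a direct and a reflected comb, respectively.

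*Proof of Lemma 2.* Let $n$ be a late skip, so that the error in Eqn. (5) is below 1. No skip in $(n-N,n)$ lies at an inhibiting lag, since $4KM+4M-10KM<0$. At least three skips in this interval lie at marker lags, since

$$2(K+1)+M+4M<\Theta-1.$$

Applying the first observation to every late skip shows that the skips in $(n-N,n]$ lie in a comb. If $n'$ is the next skip, at least three skips in $(n'-N,n')$ also belong to $(n-N,n]$. The two combs therefore coincide. Hence all late skips lie in one comb.

Suppose that the comb is reflected. The position $u-s_j$ then sees the position $u-s_i$ at lag $r_{ij}$, so all connections are reversed. If $j$ is not a marker, it sees no marker lag and cannot be skipped. A marker then sees only the other three markers, with total weight at most $3K-\frac12$. It cannot be skipped either. This contradicts the presence of infinitely many skips.

The comb is therefore direct. Shift time so that $u=0$, and let $z_i(t)=c_{tN+s_i}$. The finitely many skips off the comb contribute $O(\sigma^t)$ to Eqn. (5).

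If a marker is 0 at a late update, the other three are 0 at their next updates. All markers then remain 0 and skipping stops. Hence all markers are eventually always 1, and they contribute $3K-\theta_i+O(\sigma^t)$ to gate $i$.

For a timing gate, Eqn. (5) is now its defining rule with error $O(\sigma^t)$. For an ordinary gate, the older input values contribute at most $2\rho/(1-\rho)$, which is far below the margin $\frac12$. So it obeys its rule exactly. The markers copy the life gate, which is therefore always 1. This proves (i).

For (ii), place the run on a direct comb, with all markers equal to 1. On the comb, the preceding calculation gives the strict sign conditions of Lemma 1(iii). Let $n$ be off the comb. If none of the four preceding markers were at an inhibiting lag, then $n$ and these markers would lie in a second comb. That comb would share four residues with the first, which is impossible. Thus $I_n<0$, and Lemma 1(iii) applies. The solution has both skipped and unskipped pulses, so it is a subharmonic. ∎

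## V. DETERMINATION OF THE STEADY STATES

### A. Register Machines

A *register machine* has finitely many states $q$, an odd modulus $Q$, and one positive integer register $\tau$. Each state has a multiplier $m_q$, which is a ratio of positive odd integers. A table assigns to $(q,\tau\bmod Q)$ either STOP or a state $q'\ne q$. In the second case $m_q\tau$ is required to be an integer, and the machine moves from $(q,\tau)$ to $(q',m_q\tau)$. Note that $m_q\tau\equiv\tau\pmod 2$.

The register will be represented by the number of frames between two *events*. For each $q$, the network has a timing gate and three ordinary gates $X_q$, $Y_q$, $O_q$. These start a slow mode, start a fast mode, and disable the timing gate, respectively. Timing gates are updated first in each frame. With

$$\gamma_q=\sigma^{1/m_q},\qquad \lambda_q=\sigma\gamma_q,$$

the input of timing gate $q$ in frame $t$ is

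$$\sum_{t'<t}\Big[(-\sigma)^{t-t'}X_q(t')-\gamma_q\lambda_q^{\,t-t'}Y_q(t')-\lambda_q^{3(t-t'-1)}O_q(t')\Big]. \tag{15}$$

The ordinary gates form an automaton. Its memory holds a previous state $q^-$, a current state $q$, and a count modulo $Q$. In each frame it acts as follows.

1. The count is increased by one.
2. If timing gate $q^-$ outputs 1, an event occurs. The table is read at $q$ and the count. If it gives $q'$, then $Y_q$ and $X_{q'}$ are set to 1 for this frame, and the memory becomes $(q,q',0)$. All other gates $X$ and $Y$ are 0.
3. Every gate $O$ is set to 1, except the one indexed by the first entry of the updated memory.

The life gate is 0 if the table gives STOP or the memory code is invalid, and is 1 otherwise. If $O_q(t-1)=1$, the input (15) is at most $2\sigma-1$, so a disabled timing gate is silent.

### B. Multiplication by Decay Rates

**Lemma 3** *Consider a run as in Lemma 2(i) with infinitely many events, at frames $t_1<t_2<\cdots$. Let $\tau_j=t_j-t_{j-1}$, and let $q_j$ be the current state just before event $j$. Then $(q_j,\tau_j)$ is eventually a run of the register machine. Conversely, every periodic run of the machine gives an exponentially stable subharmonic.*

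*Proof.* The count is reset at each event, so for large $j$ the table is read at $(q_j,\tau_j\bmod Q)$. It does not give STOP. Write $q=q_j$, $m=m_q$, $\tau=\tau_j$ and $\tau'=m\tau$. It must be shown that $\tau_{j+1}=\tau'$.

The slow mode of gate $q$ was started at $t_{j-1}$, and its fast mode at $t_j$. Consider frame $t_j+u$, where $1\le u\le\tau_{j+1}$. After division by $\sigma^{\tau+u}$, the input is

$$(-1)^{\tau+u}-\sigma^{(u+1-\tau')/m}(1+\omega_u)+E_j(u). \tag{16}$$

The term $\omega_u$ comes from past values of $O_q$, and

$$0\le\omega_u\le 2\lambda_q^{3u}/(\gamma_q\lambda_q^u)\le2\sigma^{u+1}.$$

The term $E_j$ contains the transient and all earlier starts of the two modes. The transient, including any fixed initial part of the run, contributes $O(\sigma^{t_{j-1}})$. If $i$ is the last earlier index with $q_i=q$, then $i\le j-2$. The earlier starts occurred at frames up to $t_i$, at most one per frame. Since $t_{j-1}-t_i\ge\tau_{i+1}$,

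$$|E_j(u)|\le2\sigma^{\tau_{i+1}}+o(1)\qquad(j\to\infty), \tag{17}$$

uniformly in $u$. The first term is absent if there is no such $i$ outside the fixed initial part.

In particular, $|E_j|\le1$ for large $j$. An event then requires $\sigma^{(u+1)/m-\tau}\le2$. Since $\tau\ge1$ and $\sigma^{-1/4}>2$, this forces $u+1\ge3m/4$. Together with $u\ge1$, it gives

$$\tau_{j+1}\ge\ell:=\max(1,m/3).$$

The same bound applies to the earlier late visits to $q$. Eqn. (17) thus improves to $|E_j|\le3\sigma^\ell$ for large $j$. By concavity,

$$\sigma^{-1/m}-1\ \ge\ 1-\sigma^{1/m}\ \ge\ (1-\sigma)\min(1,1/m)\ \ge\ \frac1{4\ell}\ >\ 5\sigma^\ell .$$

The sign of (16) can now be read off.

- If $u\le\tau'-2$, it is at most $1-\sigma^{-1/m}+3\sigma^\ell<0$.
- If $u=\tau'-1$, then $\tau+u$ is odd, and it is negative.
- If $u=\tau'$, then $\tau+u$ is even and $u\ge\ell$. It is at least $1-\sigma^{1/m}-5\sigma^\ell>0$.

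Hence $\tau_{j+1}=\tau'$.

For the converse, place events at the spacings given by the periodic run, and let the automaton determine the other gates. There is no transient, and $\tau_{i+1}=m\tau_i\ge\ell$. The same estimates show that every timing input has the required strict sign. Lemma 2(ii) completes the proof. ∎

### C. Solutions with a Last Event

**Lemma 4** *A solution with infinitely many skips but only finitely many events is not periodic. The initial states of such solutions form a set of measure zero.*

*Proof.* Eventually all timing gates are silent, and the automaton only counts modulo $Q$. The skips then follow one of finitely many patterns of period $QN$. By Lemma 1(ii), the solution tends to the periodic response $x^*$ of that pattern.

In this pattern, the enabled timing gate $q$ has $X_q=Y_q=O_q=0$ at all times. Its marker weights sum to exactly $\Theta$. By Eqn. (6), $e_n(0)=0$ along $x^*$ at the clock instants of this gate. The modulator skips such a pulse, whereas the pattern does not. So $x^*$ is not a closed-loop solution, and the given solution cannot be periodic.

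Now sample $\xi=x-x^*$ at one of these instants in every $QN$ periods. There $e_n(0)=C\xi$, so the samples satisfy

$$\xi_l\to0,\qquad C\xi_l>0. \tag{18}$$

Define a return map $\mathcal R$ by prescribing the skip pattern and ending each unskipped pulse at the crossing near $D$. Since $e_n'(D)=-1$, this map is analytic near its fixed point $0$. For large $l$ one has $\xi_{l+1}=\mathcal R(\xi_l)$.

Let $\mathcal J=\mathcal R'(0)$. By (F) and Lemma 1(i), each eigenvalue of $\mathcal J$ equals $\Lambda=(-\sigma)^Q$ or has smaller modulus. Since $Q$ is odd, $\Lambda<0$. Let $\Pi$ be the spectral projection for $\Lambda$.

Choose $\varrho$ with $\varrho^2<|\Lambda|<\varrho<1$. On a small complex ball, the iterates $\xi_l=\mathcal R^l(\xi)$ satisfy

$$\xi_l=O(\varrho^l|\xi|),\qquad \xi_{l+1}-\mathcal J\xi_l=O(\varrho^{2l}|\xi|^2).$$

Therefore the Koenigs limit $Z(\xi)=\lim_l\mathcal J^{-l}\Pi\xi_l$ exists uniformly and is analytic. Summing the remainders separately on the range and the kernel of $\Pi$ gives

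$$Z(\xi)=\Pi\xi+O(|\xi|^2),\qquad \xi_l=\mathcal J^lZ(\xi)+o(|\Lambda|^l).$$

It follows that $C\xi_l=\Lambda^l[p(l)+o(1)]$, where $p$ is a polynomial with $p(0)=CZ(\xi)$. Because $\Lambda<0$, Eqn. (18) forces $p\equiv0$. Thus a late sample lies in the zero set of $CZ$.

This analytic function is not identically zero. Let $\xi$ be the state deviation caused by removing one pulse of width $D$ at the preceding update of $X_q$. By Eqn. (9), its free response vanishes at all turn-off instants. Hence $\mathcal J^l\xi=e^{AQNl}\xi$, and Eqn. (10) gives

$$C\mathcal J^l\xi=\varepsilon\sigma\Lambda^l .$$

So $C\Pi\ne0$, and the real zero set of $CZ$ has measure zero.

It remains to pull this set back to time zero. For a state $x$ at a clock instant, let

$$e(\theta)=D-\theta+S(\theta)+Ce^{A\theta}x.$$

Exclude the two hyperplanes $e(0)=0$ and $e(1)=0$. Exclude also the states for which $e(\theta)=e'(\theta)=0$ at some $\theta\in[0,1]$. Since $C$ and $CA$ are independent by observability, these states form a smooth one-parameter family of affine subspaces of codimension two. The excluded set is closed and has measure zero.

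Outside it, the one-period map is smooth, with Jacobian $e^A$ or (12). It is a local diffeomorphism by (F). Hence preimages of sets of measure zero have measure zero. A countable union over patterns and sampling times proves the lemma. ∎

### D. Proofs of the Main Results

*Proof of Theorem 1.* Add two counters $F$ and $F'$ to $\mathcal U$, and consider the following program.

1. Empty the counters of $\mathcal U$, and move the contents of $F'$ to $F$.
2. Add $\nu$ to the input counter.
3. Run $\mathcal U$. Before each of its steps, STOP if $F=0$, and otherwise move one unit from $F$ to $F'$. If $\mathcal U$ halts, return to stage 1.

From any configuration, each stage ends in finitely many steps. An infinite run therefore contains a complete pass through all three stages, and so contains a halting computation of $\mathcal U$ on $\nu$. Conversely, if $\mathcal U$ halts on $\nu$, a large enough initial value of $F$ leads to a periodic run.

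Store the counters as exponents of distinct odd primes in $\tau$, with the prime 3 for the input counter. Let $Q$ be the product of these primes. Every positive integer then encodes a configuration of the counters, its other prime factors being ignored.

An increment has a prime multiplier. A zero test has multiplier 1. A decrement has the reciprocal of a prime as multiplier, and gives STOP if that prime does not divide $\tau$. Stage 2 is a single state with multiplier $3^\nu$. Idle states ensure that $q'\ne q$.

This is a register machine in which only one multiplier depends on $\nu$. The number of gates in its network is independent of $\nu$. Lemmas 1 and 2 therefore give a computable certified converter of order at most some fixed $n_0$.

Every solution is of one of three types.

- It has finitely many skips. Then $d_n\to D$, and since $A$ is Hurwitz, the solution tends to the nominal one.
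- It has infinitely many skips and finitely many events. By Lemma 4, it is not periodic and starts in a set of measure zero.
- It has infinitely many events. By Lemma 3, it yields an infinite run of the register machine.

If $\mathcal U$ does not halt on $\nu$, the third type cannot occur. This proves (b).

If $\mathcal U$ halts, Lemma 3 gives an exponentially stable subharmonic. Any subharmonic of period $P$ is of the third type. Its gate values repeat after $P$ frames, so the register machine has a cycle of at most $P$ steps. This cycle contains the whole computation of $\mathcal U$, which proves (a). ∎

*Proof of Corollary 1.* Each listed property separates case (a) from case (b). A computable bound on the shortest period would give a computable bound on the running time of $\mathcal U$ on its halting inputs. In either case, the halting set of $\mathcal U$ would be decidable. ∎

*Proof of Theorem 2.* Take a deterministic polynomial-space Turing machine and an input word. Build a Boolean circuit of polynomial size that updates a configuration and a binary step counter. The counter is large enough to count all configurations.

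On acceptance, the circuit restores the initial configuration and resets the counter. On rejection, counter overflow or an invalid code, it sets the life gate to 0. A run in which the life gate is eventually always 1 must reset infinitely often. After a reset it follows the true computation, so the word is accepted. Conversely, acceptance gives a periodic run with the life gate always 1.

Apply Lemma 2 to this network, which has no timing gates. If the word is accepted, the converter has a stable subharmonic. Otherwise every solution has finitely many skips and tends to the exponentially stable nominal solution.

The numbers $M$, $N$, $K$ and $1/\rho$ are polynomially bounded. By Eqn. (8), $1/\varepsilon$ can be chosen polynomially bounded as well. The objects $\kappa$ and $F(t)$ of Section III are fixed. Hence the expression (4) is produced in polynomial time. Since PSPACE is closed under complement, the theorem follows. ∎

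## VI. ILLUSTRATIVE EXAMPLE

Consider the register machine with $Q=3$ and two states, whose multipliers are $3$ and $1/3$. The states alternate, and the second gives STOP unless 3 divides $\tau$. For every positive integer $\tau$, the machine has the periodic run

$$\tau\ \to\ 3\tau\ \to\ \tau .$$

Table 1 shows the multiplication of $\tau=1$ by 3. It lists the two main terms of the normalized input (16). The slow mode first prevails in the third frame, as required.

Table 1: Main terms of Eqn. (16) for $\tau=1$ and $m=3$

| Frame $u$ | 1 | 2 | 3 |
|---|---|---|---|
| Slow mode | $1$ | $-1$ | $1$ |
| Fast mode | $-65.9$ | $-1$ | $-0.015$ |
| Event | no | no | yes |

By Lemma 3, the resulting converter has an exponentially stable subharmonic of period $4\tau NT$ for every $\tau\ge1$. These are distinct, since their events have different spacings. Thus one converter of finite order has infinitely many coexisting stable subharmonics. Yet it satisfies $H_{\max}<0.8(k_h-k_l)$, and its unsaturated $T$-periodic solutions are stable at every source voltage.

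## VII. CONCLUSIONS

For the latched buck converter with a general stable loop, period doubling has an exact test, but subharmonic oscillation does not. With exact coefficients and a fixed, sufficiently high order, existence of a subharmonic and convergence from almost every initial state are undecidable. This holds even after feedforward control has removed period doubling. Harmonic balance carried to period two, period four, or any period computable from the data must miss subharmonics in some converters. For unrestricted order, global asymptotic stability is PSPACE-hard. An effective criterion for freedom from subharmonics must therefore restrict the class of loops or accept some conservatism.

The order $n_0$ has not been estimated. The proof also does not settle the comparator without a latch, or whether convergence from every initial state, rather than almost every one, is undecidable.

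## REFERENCES

Almér, S., U. Jönsson, C.-Y. Kao and J. Mari, "Stability analysis of a class of PWM systems using sampled-data modeling," *Proc. 42nd IEEE Conf. Decision and Control*, 4794–4799 (2003).

Alur, R., *et al.*, "The algorithmic analysis of hybrid systems," *Theoret. Comput. Sci.* **138**, 3–34 (1995).

Banerjee, S., "Coexisting attractors, chaotic saddles, and fractal basins in a power electronic circuit," *IEEE Trans. Circuits Syst. I* **44**, 847–849 (1997).

Blondel, V. D., O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis, "Deciding stability and mortality of piecewise affine dynamical systems," *Theoret. Comput. Sci.* **255**, 687–696 (2001a).

Blondel, V. D., O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.* **62**, 442–462 (2001b).

Blondel, V. D., J. Cassaigne and C. Nichitiu, "On the presence of periodic configurations in Turing machines and in counter machines," *Theoret. Comput. Sci.* **289**, 573–590 (2002).

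Blondel, V. D. and J. N. Tsitsiklis, "Complexity of stability and controllability of elementary hybrid systems," *Automatica* **35**, 479–489 (1999).

Churilov, A. N., "An LMI approach to stability analysis of PWM DC-DC buck converters," arXiv:math/0610664 (2006).

Cosnard, M., M. Tchuente and G. Tindo, "Sequences generated by neuronal automata with memory," *Complex Systems* **6**, 13–20 (1992).

Fang, C.-C., "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612 (2012).

Fang, C.-C. and E. H. Abed, "Analysis and control of period doubling bifurcation in buck converters using harmonic balance," arXiv:1210.7295 (2012).

Gelig, A. Kh. and A. N. Churilov, *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*, Birkhäuser, Boston (1998).

Löfberg, J., "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930 (2026).

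Minsky, M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs (1967).
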